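# A sharp approximation threshold for k-splittable multicommodity flow with lower path flow bounds in directed networks of given depth

Claude

*Autonomous unpublished manuscript*

**Abstract** In 2016, Białoń studied minimum-congestion multicommodity flow in which each commodity uses at most $\kappa$ paths and each path carries a prescribed minimum flow. He sought to avoid the factor 2 lost in the reduction to unsplittable flow, and observed experimentally that additional paths lower the congestion. We settle both matters asymptotically for directed networks whose source–sink paths have at most $d$ links.

Let an algorithm use $\lambda$ times more paths than the optimum, with lower bounds $\lambda$ times smaller, and let $H$ be the inverse of $(1+x)\ln(1+x)-x$. For every $\varepsilon>0$, all sufficiently large $d$, every $\kappa$ and all integers $\lambda\le d^{\gamma(\varepsilon)}$, a randomized algorithm attains the ratio $1+(1+\varepsilon)H(\ln d/\lambda)$. Beating $1+(1-\varepsilon)H(\ln d/\lambda)$ is NP-hard, even when the path flows may be chosen freely. Thus the original problem has threshold $(1+o(1))\ln d/\ln\ln d$ for every $\kappa$. The hardness extends to networks with $m\le d^{3+\varepsilon}$ links, for polylogarithmic $\kappa$ and $\lambda$, unless NP ⊆ BPP.

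**Keywords** k-Splittable flow · Randomized rounding · Multicommodity flow · Hardness of approximation

## 1 Introduction

### 1.1 Problem

Spreading a demand over many paths balances the load of a network. However, every path takes space in forwarding tables, and a very narrow path cannot hold even one connection. Białoń [4] modeled this conflict for a software-defined network by limiting the number of paths of a commodity to $\kappa$ and bounding their flows from below.

His paper raises two questions. The first is whether unequal path flows can be handled directly, without the factor 2 lost by making them equal. The second is how much additional paths help. He compared his $\kappa$-path solutions with the best *unsplittable* routing and saw the congestion fall as $\kappa$ grew, but his estimates do not show this effect.

Both are cases of one question. Suppose a good routing with $\kappa$ paths per commodity exists. What congestion can be reached in polynomial time with $\lambda\kappa$ paths per commodity?

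### 1.2 Related work

Baier, Köhler and Skutella [3] introduced splittable flows with a limited number of paths, together with the factor-2 reduction. Further results appear in [13, 15].

For unsplittable flow on $m$ links, the rounding of Raghavan and Thompson [18] gives the ratio $O(\log m/\log\log m)$. If paths have at most $d$ links, methods based on the Local Lemma replace $m$ by $d$ [9, 14].

Following Andrews and Zhang [1], Chuzhoy, Guruswami, Khanna and Talwar [5] proved $\Omega(\log m/\log\log m)$ hardness in directed networks, assuming that NP has no randomized algorithms of time $n^{O(\log\log n)}$. Keeping the heaviest of $\lambda$ paths turns this into a bound of $\Omega(\log m/(\lambda\log\log m))$ for our question. That bound says nothing once $\lambda$ exceeds the order $\log m/\log\log m$, which is before the known algorithms reach constant congestion.

Klein and Young [12] showed that some packing programs have no sparse approximate solutions. In our hard instances a sparse exact solution exists, and the difficulty lies in finding even a much denser approximate one.

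Theorem 2 of [4] states an $O(\sqrt{\log m})$ guarantee for $\kappa=1$. Its proof is not valid: near the end of step 2, the number of small commodities is dropped from the denominator of a negative exponent. The guarantee conflicts with [5] under the assumption made there, and with Theorem 3 below unless NP ⊆ BPP.

### 1.3 Contribution of this work

We show that the answer is the ratio
$$1+H(\ln d/\lambda),$$
up to a factor $1\pm\varepsilon$ in the second term, for large $d$ and $\lambda\le d^{\gamma(\varepsilon)}$. Theorem 1 gives a randomized algorithm for arbitrary capacities, demands and lower bounds. Theorem 2 gives NP-hardness on acyclic networks with unit capacities. Unless NP ⊆ BPP, this has two consequences as $d\to\infty$.

* With no additional paths, the best ratio is $(1+o(1))\ln d/\ln\ln d$ for every $\kappa$. The factor 2 can be removed, and the remaining constant is optimal.
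* For fixed $x>0$, reaching $1+x$ times the optimal congestion takes
$$\lambda=(1+o(1))\frac{\ln d}{(1+x)\ln(1+x)-x}.$$
For small $x$ this is about $2x^{-2}\ln d$. Thus, even when disjoint paths exist, optimizing the splitting proportions saves asymptotically nothing in the worst case over sampling paths of equal flow.

Theorem 3 extends the hardness to $d\ge m^{1/(3+\varepsilon)}$, for polylogarithmic $\kappa$ and $\lambda$. In terms of $m$ alone, this determines the excess over 1 within a factor $3+o(1)$, but not its exact constant.

Several ingredients come from earlier work. Shifting sorted blocks follows Shmoys and Tardos [20], and thinning a support in stages follows [14]. Partition tests follow Feige [8], with the bounded-degree viewpoint of Trevisan [21]. Excluding unwanted paths by vectors in convex position, and merging paths at random, follow [5, 10]. The new steps are the conversion to unequal fixed flows that keeps both path restrictions (Lemma 2), and the sharp soundness analysis for arbitrary path flows (Lemmas 6 and 7).

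Section 2 formulates the problem. Section 3 describes the method and Sect. 4 gives its guarantee. Section 5 proves the hardness results, and Sect. 6 concludes.

## 2 Problem formulation

We write $[n]=\{1,\dots,n\}$. A directed graph has $m$ links with capacities $c_e>0$. Commodity $k$ has a source, a different sink reachable from it, a demand $D(k)>0$ and a lower bound $\phi^{lo}(k)\in[0,D(k)]$. All data are rational. The *congestion* of a routing is the largest ratio of the total flow in a link to its capacity.

**(P)** Route each demand $D(k)$ on at most $\kappa$ paths, each carrying at least $\phi^{lo}(k)$, so as to minimize the congestion.

The optimal value is denoted by OPT. For an integer $\lambda\ge1$, a *$\lambda$-relaxed solution* routes each demand on at most $\lambda\kappa$ paths, each carrying at least $\phi^{lo}(k)/\lambda$. For $\lambda=1$ it is a solution of (P). An instance has *depth at most $d$* if every simple path from the source of a commodity to its sink has at most $d$ links. One may always take $d=m$.

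Let $h(x)=(1+x)\ln(1+x)-x$ for $x\ge0$, and let $H=h^{-1}$. The function $h$ is convex, $h(1)>1/3$, and
$$h(x)/x^2=\int_0^1\frac{1-t}{1+tx}\,dt$$
decreases from $1/2$. Hence, for $\alpha\ge1$,
$$\sqrt\alpha\,H(s)\le H(\alpha s)\le\alpha H(s),\qquad H(s)\ge\sqrt{2s},\qquad H(s)\le\sqrt{3s}\ \text{ if } s\le\tfrac13. \tag{1}$$
Also, $H(s)\sim s/\ln s$ as $s\to\infty$.

## 3 Solution method

### 3.1 General scheme

The method takes an integer parameter $\nu\ge\max(\lambda,10)$. We assume $d\ge3$.

**Algorithm 1**

1. Find $\xi\le(1+1/\nu)\mathrm{OPT}$ for which the continuous subproblem (C) below is feasible, and solve it. Multiply all capacities by $\xi$.
2. Replace each commodity by at most $\lambda\kappa$ *slots*. A slot consists of a fixed amount of flow and a probability distribution on paths.
3. Choose one path for each slot by randomized rounding.

### 3.2 The continuous subproblem

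Put $\kappa_k=\min(\kappa,\lfloor D(k)/\phi^{lo}(k)\rfloor)$, with $\kappa_k=\kappa$ if $\phi^{lo}(k)=0$. Given $\xi$, define the *width* of a path $p$ of commodity $k$ as
$$w_k(p)=\min\Big(D(k),\ \xi\min_{e\in p}c_e\Big).$$
Problem (C) has a variable $x^k_p\ge0$ for each path with $w_k(p)\ge\phi^{lo}(k)$, and the constraints
$$\sum_p x_p^k=D(k),\qquad \sum_p\frac{x^k_p}{w_k(p)}\le\kappa_k,\qquad \sum_k\sum_{p\ni e}x^k_p\le\xi c_e. \tag{C}$$

**Lemma 1** *Step 1 can be carried out in time polynomial in the input size and $\nu$, and gives a solution with polynomially many paths.*

*Proof* If $\xi\ge\mathrm{OPT}$, an optimal solution of (P) satisfies (C). Indeed, it uses at most $\kappa_k$ paths for commodity $k$, and each carries at most its width.

To solve (C), consider each commodity $k$ and each value $w\ge\phi^{lo}(k)$ of the form $\min(D(k),\xi c_e)$. Introduce a source–sink flow, of value $X_{k,w}\ge0$, on the links with $\xi c_e\ge w$. Require $\sum_wX_{k,w}=D(k)$, $\sum_wX_{k,w}/w\le\kappa_k$ and the joint capacity constraints. This linear program has polynomial size. Grouping paths by width maps solutions of (C) to its solutions, and path decomposition gives a map back.

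Finally, OPT lies between $\xi_0=\max_kD(k)/(m\max_ec_e)$ and $\sum_kD(k)/\min_ec_e$. Try $\xi=\xi_0(1+1/\nu)^i$ for $i=0,1,\dots$ until (C) is feasible. □

From now on the capacities are rescaled, so that $\xi=1$.

### 3.3 Constructing slots

If slot $s$ has flow $\phi_s$ and its path uses link $e$, it contributes
$$a_{e,s}=\lambda(1-1/\nu)\,\phi_s/c_e$$
to the *normalized load* of $e$.

**Lemma 2** *Slots can be constructed so that:*

1. *choosing any path from the support of each slot gives a $\lambda$-relaxed solution;*
2. *$a_{e,s}\le1$ whenever slot $s$ can use $e$;*
3. *every link has expected normalized load at most $\nu$.*

*Proof* Fix a commodity, and write $D$ and $\phi^{lo}$ for its data. Sort its paths in the solution of (C) by nonincreasing width. Cut this sequence into blocks, dividing the flow of a path between blocks where necessary.

Block 0 consists of the first $D/\nu$ units of flow. The remainder is cut into blocks $1,\dots,n$. In each of them the sum of flow divided by width equals $1/\lambda$, except that it may be smaller in block $n$. By (C), $n\le\lambda\kappa_k$.

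Let $F_j$ be the flow in block $j$ and $w_j$ its smallest width. Put $b_j=w_{j-1}/\lambda$ for $j\in[n]$. The ordering gives
$$F_j\le b_j\ \ (j\ge1),\qquad b_j\le F_{j-1}\ \ (j\ge2),\qquad b_1\le D/\lambda=(\nu/\lambda)F_0. \tag{2}$$
In particular, $\sum_jb_j\ge(1-1/\nu)D$. We also have $b_j\ge\phi^{lo}/\lambda$ and $n\phi^{lo}/\lambda\le D$. We can therefore choose numbers
$$\phi^{lo}/\lambda\le\phi_j\le b_j/(1-1/\nu)\qquad\text{with}\qquad\sum_j\phi_j=D.$$

Slot $j$ has flow $\phi_j$. It draws its path from block $j-1$, with probabilities proportional to the flows in that block. Slots of zero flow are discarded.

Claim 1 is immediate. Claim 2 holds because every path of block $j-1$ has width at least $\lambda b_j$. By (2), $b_j/F_{j-1}\le\nu/\lambda$ for all $j$. Thus the expected contribution of slot $j$ to $e$ is at most $\nu/c_e$ times the flow of block $j-1$ through $e$. Summing over slots and commodities gives claim 3. □

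### 3.4 Randomized rounding

We use three standard facts.

* *Chernoff's bound.* If $X$ is a sum of independent $[0,1]$ variables and $\mathbb EX\le\mu$, then $\Pr[X>\mathbb EX+\mu H(\Lambda/\mu)]\le e^{-\Lambda}$.
* *Hoeffding's bound* [11]. A sum of at most $S$ independent $[0,a]$ variables exceeds its mean by more than $t$ with probability at most $\exp(-2t^2/(Sa^2))$.
* *The Moser–Tardos theorem* [16]. Consider events determined by independent variables. Suppose each has probability at most $p$ and shares variables with at most $\Delta$ events, itself included. If $ep\Delta\le1$, resampling finds an outcome avoiding all of them, with an expected number of resamplings linear in the number of events.

A *list* of paths may contain repetitions, and stands for the uniform distribution on its entries.

**Lemma 3** *Suppose every slot has a list of length $R\ge\max(20,\ln d)$, and all expected normalized loads are at most $\mu$. For any $R'\in[R]$, we can find lists of length $R'$, drawn from the old ones, with expected normalized loads at most*
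$$\mu\left(1+\frac1R+H\Big(\frac{\ln(3R^6d)}{\mu R'}\Big)\right).$$

*Proof* Draw $R'$ independent entries from each list. Put $\Lambda=\ln(3R^6d)$, so that $\Lambda\le2R$.

For a link $e$, sort the slots that can use it by nonincreasing $a_{e,s}$. Cut them into groups of $S=R^5$ slots, the last possibly smaller. Let $X_g$ be the contribution of group $g$ to the new expected load, and let $\mu_g=\mathbb EX_g$. The bad events are
$$X_1>\mu_1+\mu H\big(\Lambda/(\mu R')\big),\qquad X_g>\mu_g+\mu_{g-1}/R\quad(g\ge2).$$
Since $\sum_g\mu_g\le\mu$, avoiding them for all links proves the lemma.

The first event has probability at most $e^{-\Lambda}$, by Chernoff's bound for $R'X_1$. For $g\ge2$, let $a$ be the largest coefficient in group $g$. Each slot of group $g-1$ uses $e$ with probability at least $1/R$, so $\mu_{g-1}\ge Sa/R$. Hoeffding's bound then gives probability at most $\exp(-2S/R^4)\le e^{-\Lambda}$.

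An event involves at most $S$ slots, and a slot occurs in at most $Rd$ events. The Moser–Tardos theorem applies with $\Delta=R^6d$. □

**Lemma 4** *Let $r=\lceil10\nu\ln d\rceil$, and let $\Lambda$ be either $\ln(2m)$ or $\ln(3r^{24}d)$. We can choose one path per slot so that all normalized loads are at most $(\nu+2)(1+H(\Lambda/\nu))$.*

*Proof* For $\Lambda=\ln(2m)$, independent sampling succeeds with probability at least $1/2$, by Chernoff's bound and a union bound. Repeat it until it succeeds.

For the other value, put $R_0=r^4$ and $R_{i+1}=R_i^2$. Let $t$ be the first index with $R_t\ge(3\ln 2m)^2$. Sample a list of length $R_t$ for every slot. By Chernoff's bound and (1), with probability at least $1/2$ all expected loads are at most $\nu(1+R_t^{-1/4})$. Repeat until this holds.

Apply Lemma 3 to pass from $R_{i+1}$ to $R_i$, for $i=t-1,\dots,0$. Since $R_i^{1/4}\ge\max(100,\ln d)$, we have $\ln(3R_i^{12}d)\le\sqrt{R_i}/3$. By (1), the step multiplies the load bound by at most $1+2R_i^{-1/4}$. The resulting bound is at most
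$$\nu\exp\Big(2\sum_{i\ge0}R_i^{-1/4}\Big)\le\nu e^{4/r}\le\nu+1.$$
A last application of Lemma 3, with $R=R_0$ and $R'=1$, finishes the proof. □

### 3.5 Run time

There are at most $\lambda\kappa$ slots per commodity. All lists have length polynomial in $\nu$, $\ln d$ and $\ln m$, and every stage has polynomially many bad events. The expected run time is therefore polynomial in the input size, $\kappa$ and $\nu$.

## 4 Solution quality

**Theorem 1** *For every $\varepsilon>0$ there are $\gamma>0$ and $d_0$ with the following property. Given $d\ge d_0$, an instance of (P) of depth at most $d$, and a positive integer $\lambda\le d^\gamma$, Algorithm 1 with a suitable $\nu$ returns a $\lambda$-relaxed solution of congestion at most*
$$\big(1+(1+\varepsilon)H(\ln d/\lambda)\big)\,\mathrm{OPT}.$$
*Its expected time is polynomial in the input size, $\kappa$ and $\lambda$. For $d=m$ the restriction on $\lambda$ is unnecessary.*

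*Proof* Take $\nu=\max(\lambda,\nu_0)$, where $\nu_0$ is a large constant depending on $\varepsilon$. By Lemmas 1, 2 and 4, the ratio to OPT is at most
$$\frac{(1+1/\nu)(\nu+2)}{\lambda(1-1/\nu)}\big(1+H(\Lambda/\nu)\big)\le\Big(1+\frac{10}\nu\Big)\frac\nu\lambda\big(1+H(\Lambda/\nu)\big). \tag{3}$$
Use $\Lambda=\ln(2m)$ if $d=m$, and $\Lambda=\ln(3r^{24}d)$ otherwise. In both cases $\ln d\le\Lambda\le(1+25\gamma)\ln d$ for large $d$.

Put $x=H(\Lambda/\lambda)$. If $\lambda\ge\nu_0$, then $\nu=\lambda$ and $x\ge\lambda^{-1/2}$. So (3) is at most $1+(1+20/\sqrt{\nu_0})\,x$.

If $\lambda<\nu_0$, then $H(s)\sim s/\ln s$ shows that (3) is at most $(1+10/\nu_0+o(1))\,x$ as $d\to\infty$.

Finally, $x\le(1+25\gamma)H(\ln d/\lambda)$ by (1). Choose $\nu_0$ large, $\gamma$ small, and then $d_0$ large. □

## 5 Limits on the solution quality

We construct a network in which a commodity chooses labels by choosing paths. Some links are shared so that consistent labels put one unit of flow on them. For inconsistent labels, the flow on a shared link behaves like a sum of independent variables. We show that unequal path flows cannot make the upper tail of this sum substantially lighter, even if they are distributed unevenly over the network.

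### 5.1 Label cover

A *label cover instance with parameter $W$* is a bipartite multigraph with all degrees in $[W]$. Its left vertex set is $U$. Each edge $b=(u,v)$, called a *constraint*, carries a map $\pi_b:[W]\to[W]$. A labeling satisfies $b$ if $\pi_b$ maps the label of $u$ to that of $v$. The *value* is the largest fraction of constraints satisfied by one labeling. We can increase $W$ without changing the value, by duplicating left labels.

We use two known results.

**(L1)** [2, 8, 19] There is $\alpha>0$ such that, for every $t$, a 3SAT formula of size $n$ reduces in time $n^{O(t)}$ to an instance with $W=7^t$. Its value is 1 if the formula is satisfiable, and at most $2^{-\alpha t}$ otherwise.

**(L2)** [7, Corollary 1.4], building on [17]. For every $C$, it is NP-hard to distinguish value 1 from value at most $(\ln W)^{-C}$, where $W$ is polynomial in the instance size and bounds the number of vertices.

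The maps in [7] may be partial. An instance with an empty map is unsatisfiable. Otherwise, sending each undefined argument to a private new right label at most doubles the value, which gives the form stated here.

### 5.2 The network

Fix $\varepsilon\in(0,1)$, and let $d$ be sufficiently large in terms of $\varepsilon$. Let $\kappa\ge1$ and $\lambda,W\le d^{\varepsilon/100}$. Put
$$L=\ln d,\quad x=H(L/\lambda),\quad\rho=1+(1-\varepsilon)x,\quad B=(1-\varepsilon/2)L,\quad\eta=\frac{\varepsilon}{16\lambda}.$$
Choose an integer $q\in[4L^2/\eta,\,8L^2/\eta]$, and put $T=qW^2$ and $Z=\lfloor(d-1)/2\rfloor$. Let $Y$ be the group of pairs of integers modulo $ZT^2$. For large $d$,
$$x\ge1/\lambda,\qquad\rho\le L,\qquad T\le d^{\varepsilon/16}. \tag{4}$$

Give the pairs $(i,a)\in[q]\times[W]$ distinct numbers $\tau\in[T]$, called *directions*, and put $g(i,a)=(\tau,\tau^2)\in Y$.

**Commodities and routes.** There is a commodity $(i,u,y)$ for every $i\in[q]$, $u\in U$ and $y\in Y$. It has its own source and sink, and demand $\kappa$.

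For each $j\in[\kappa]$ and $a\in[W]$, join this source and sink by a new path of $2Z+1$ links. We call it a *route* of *type* $(i,u,a)$, and give it the direction of $(i,a)$. For $z\in[Z]$, its $2z$-th link is said to lie at the *site*
$$\big(j,\ z,\ y+z\,g(i,a)\big)\in[\kappa]\times[Z]\times Y.$$
Every site is visited by exactly one route of each type.

**Shared links.** Greedily partition the right vertices into $W^2$ classes so that vertices of one class have no common neighbor. A *test* consists of a class, $q$ numbers from $[W!]$, and a map $\chi:[W]\to[q]$. A *pattern* assigns a test to every site.

At each site, do the following for every right vertex $v$ in the class of its test. The $q$ numbers, reduced modulo the degree of $v$, select constraints $b_i=(u_i,v)$ for $i\in[q]$. Take the links at this site whose types belong to
$$\{(i,u_i,a):\ \chi(\pi_{b_i}(a))=i\}, \tag{5}$$
and merge them into one link, identifying their tails and their heads. The sets (5) of different vertices $v$ are disjoint. The types within one set have distinct directions.

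All capacities equal 1. The lower bounds may be all 0 or all 1. The network is acyclic, has depth at most $d$, and satisfies
$$d\le m\le\kappa|U|T^5d^3. \tag{6}$$

**Lemma 5** *For every pattern, the only source–sink paths of a commodity are its routes. If the label cover instance has value 1, then $\mathrm{OPT}=1$, attained by link-disjoint paths.*

*Proof* A path of commodity $(i,u,y)$ keeps one value of $j$ and visits one site for each $z\in[Z]$. Let $\tau_z$ be the direction of the unshared link by which it enters its $z$-th site. Let $\tau$ be the direction of its last link. Comparing positions at the last site gives
$$\sum_z\tau_z\equiv Z\tau,\qquad\sum_z\tau_z^2\equiv Z\tau^2\pmod{ZT^2}.$$
All four quantities lie in $[ZT^2]$, so the congruences are equalities. Thus $\sum_z(\tau_z-\tau)^2=0$. Routes sharing a link have distinct directions, so the path never changes its route.

Now take a labeling that satisfies all constraints. Let each commodity $(i,u,y)$ send one unit on each of its $\kappa$ routes with the label of $u$. A type in (5) is then used only if $i$ is the image under $\chi$ of the label of $v$. Hence the paths are link-disjoint. Conversely, every solution of (P) has a path with flow at least 1. □

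### 5.3 The flow on one shared link

We isolate the data that determine the flows on the shared links of one right vertex. A *view* consists of:

* a class and a degree $\Delta\in[W]$;
* maps $\pi_1,\dots,\pi_\Delta:[W]\to[W]$;
* numbers $f(j,i,b,a,y)\in[0,\rho)$, each a multiple of $\eta/\lambda$, for $j\in[\kappa]$, $i\in[q]$, $b\in[\Delta]$, $a\in[W]$ and $y\in Y$.

In the application, $f(j,i,b,a,y)$ is the rounded flow on route $(j,a)$ of commodity $(i,u,y)$, where $u$ is the left end of constraint $b$.

A *configuration* of a view consists of a site $(j,z,y)$ and a tuple $(b_1,\dots,b_q)\in[\Delta]^q$. Its *atoms* are the pairs $(i,a)$ whose *weight* $f(j,i,b_i,a,y-zg(i,a))$ is positive. The *image* of such an atom is $\pi_{b_i}(a)$. Put
$$M=\frac{\text{total weight of the atoms}}q,\qquad N=\frac{\text{number of atoms}}q.$$
The *load* under $\chi$ is the total weight of the atoms $(i,a)$ whose image is mapped to $i$ by $\chi$. A *collision* is a pair of atoms with different $i$ and the same image.

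The configuration is *critical* if $M\ge\rho$, or if
$$\text{it has no collision},\qquad\eta\le M<\rho,\qquad N\,h(\rho/M-1)\le B. \tag{7}$$

**Lemma 6** *For a critical configuration and a uniformly random $\chi$, the load is at least $\rho$ with probability at least $e^{-B-6}/T^3$.*

*Proof* The loads under the $q$ cyclic shifts of the values of $\chi$ sum to $qM$. If $M\ge\rho$, the probability is therefore at least $1/q$, which suffices.

Assume (7), and put $n=qN\le T$. Combine atoms with equal images, and add dummy atoms of weight zero to restore their number to $n$. Since there is no collision, the load is distributed as the weight of a set containing each atom independently with probability $p=1/q$.

Put $\sigma=\rho/M$ and $t=\lceil\sigma N\rceil$. We have $1<\sigma\le L/\eta$, so $q\ge4\sigma B$ and $t\le n$.

A uniformly random $t$-subset has weight at least $tqM/n\ge\rho$ with probability at least $1/n$. To see this, arrange the atoms in a random cyclic order. Each of the $n$ intervals of length $t$ is a uniform $t$-subset, and one of them has at least the average weight.

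By [6, Theorem 11.1.4], exactly $t$ atoms are selected with probability at least $e^{-nI(t/n)}/(n+1)$, where
$$I(s)=s\ln\frac sp+(1-s)\ln\frac{1-s}{1-p}.$$
The inequality $\ln w\le w-1$ and the bound $p\le1/2$ give
$$I(s)\le J(s):=s\ln(s/p)-(s-p)+2(s-p)^2.$$
On $[p,1]$ we have $J'\le\ln q+4$. Also, $h(\sigma-1)\ge(\sigma-1)^2/(2\sigma)$. Hence
$$\begin{aligned}
nI(t/n)&\le nJ(\sigma/q)+\ln q+4\\
&=Nh(\sigma-1)+2N(\sigma-1)^2/q+\ln q+4\\
&\le B(1+4\sigma/q)+\ln q+4\ \le\ B+\ln q+5.
\end{aligned}$$
The required probability is at least $e^{-B-5}/(qn(n+1))\ge e^{-B-6}/T^3$. □

### 5.4 Critical configurations cannot be avoided

Call a view *rich* if at least a fraction $\beta=\eta/(\rho W)$ of its configurations are critical.

**Lemma 7** *Let the label cover instance have value at most $\delta=(\lambda L)^{-12}$. Suppose each commodity sends its demand on at most $\lambda\kappa$ of its routes, with each route flow below $\rho$. Round these flows down to multiples of $\eta/\lambda$. Then some right vertex has a rich view.*

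*Proof* Choose a right vertex with probability proportional to its degree, and then a uniform configuration of its view. Suppose, for a contradiction, that this configuration is critical with probability less than $\beta$. We proceed in steps.

1\. *Means.* Rounding removes at most $\eta\kappa$ from a commodity. For fixed $i$, $u$ and $z$, every route of the commodities $(i,u,\cdot)$ visits exactly one of the $\kappa|Y|$ sites with second coordinate $z$. The site is independent of the chosen constraints, so
$$\mathbb EM\ge1-\eta,\qquad\mathbb EN\le\lambda. \tag{8}$$

2\. *Collisions.* At a given site, let $A_i(u)$ be the set of labels $a$ for which the route of type $(i,u,a)$ has positive rounded flow. Put $\ell=2q\lambda L/\eta$. Each $A_i(u)$ has mean size at most $\lambda$ over the sites. So the probability that some $|A_i(u_i)|$ exceeds $\ell$ is at most $q\lambda/\ell=\eta/(2L)$.

Now fix a site and indices $i\ne i'$. Replace all sets larger than $\ell$ by empty sets. Label each left vertex $u$ by a random element of $A_i(u)$. Label each right vertex $v$ by choosing a random constraint $b'=(u',v)$ and projecting a random element of $A_{i'}(u')$. Use arbitrary labels when a set is empty.

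The expected fraction of satisfied constraints is at least $\ell^{-2}$ times the probability that $\pi_{b_i}(A_i(u_i))$ meets $\pi_{b_{i'}}(A_{i'}(u_{i'}))$. That probability is therefore at most $\ell^2\delta$. Since $q^2\ell^2=O_\varepsilon(\lambda^8L^{10})$, for large $d$ we obtain
$$\Pr[\text{collision}]\le\frac\eta{2L}+q^2\ell^2\delta\le\frac\eta L\le\frac\eta\rho. \tag{9}$$

3\. *Discarding exceptional configurations.* Put $M'=M$ if the configuration is not critical, has no collision and has $M\ge\eta$. Put $M'=0$ otherwise.

Always $M\le\rho W$, so the critical configurations contribute at most $\eta$ to $\mathbb EM$. The noncritical ones have $M<\rho$, so those with a collision contribute at most $\eta$, by (9). Those with $M<\eta$ also contribute at most $\eta$. By (8),
$$\mathbb EM'\ge1-4\eta.$$

4\. *Convexity.* Define $\psi(0)=0$ and, for $0<s<1$,
$$\psi(s)=\frac1{h(1/s-1)}=\frac s{s-1-\ln s}.$$
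This function is continuous at 0, and
$$\psi'(s)=\frac{-\ln s}{(s-1-\ln s)^2},\qquad\psi''(s)=\frac{1-s+(2s-1)\ln s}{s\,(s-1-\ln s)^3}.$$
The last numerator is clearly nonnegative for $s\le1/2$. For $s>1/2$ this follows from $-\ln s\le(1-s)/s$. So $\psi$ is increasing and convex.

Whenever $M'>0$, the last condition of (7) fails. Thus $N\ge B\psi(M'/\rho)$ holds in every configuration. Jensen's inequality and (8) give
$$\lambda\ge B\,\psi\big((1-4\eta)/\rho\big).$$
By the definition of $\psi$ and by (1),
$$\frac\rho{1-4\eta}\ge1+H(B/\lambda)\ge1+(1-\varepsilon/2)x.$$
By (4), $1+x\le2\lambda x$, so $4\eta(1+x)\le\varepsilon x/2$. It follows that
$$\rho>1+(1-\varepsilon/2)x-4\eta(1+x)\ge\rho,$$
a contradiction. □

### 5.5 Choosing the pattern

Call a pattern *universal* if, for every rich view, some site has a test that selects the class of the view and gives load at least $\rho$. This property depends only on the numerical parameters, not on the label cover instance.

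**Lemma 8** *A uniformly random pattern is universal with probability at least $1-e^{-T^2}$.*

*Proof* Fix a rich view. There are $\kappa Z|Y|$ sites, and their tests are independent. Every possible degree divides $W!$, so the selected constraints are independent and uniform. By Lemma 6, the success probabilities of the sites sum to at least
$$\kappa Z|Y|\cdot\frac\beta{W^2}\cdot\frac{e^{-B-6}}{T^3}\ \ge\ \kappa|Y|\,\frac{d^{\varepsilon/2}}{3e^6T^5}\ \ge\ 3\kappa|Y|T^2.$$
Here we used $Z\ge d/3$, $\beta/W^2\ge T^{-2}$, $d^{\varepsilon/2}\ge T^8$, and the fact that $T$ is large. So all sites fail with probability at most $\exp(-3\kappa|Y|T^2)$.

Since $\rho\lambda/\eta\le q^2$, the number of views is at most
$$W^{W^2+3}\,(1+\rho\lambda/\eta)^{\kappa|Y|T}\le\exp(2\kappa|Y|T^2).$$
A union bound finishes the proof. □

**Lemma 9** *Suppose the pattern is universal and the label cover instance has value at most $(\lambda L)^{-12}$. Then every routing with at most $\lambda\kappa$ paths per commodity has congestion at least $\rho$.*

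*Proof* By Lemma 5, the paths are routes. If the congestion is below $\rho$, so is every route flow. Lemma 7 then gives a right vertex with a rich view. By universality, one of its shared links carries at least $\rho$, even after the flows are rounded down. This is a contradiction. □

### 5.6 The hardness theorems

**Theorem 2** *For every $\varepsilon\in(0,1)$ there are $\gamma>0$ and $d_0$ with the following property. Fix positive integers $d\ge d_0$, $\kappa$ and $\lambda\le d^\gamma$. For acyclic instances of (P) with unit capacities and depth at most $d$, it is NP-hard to distinguish these two cases:*

* *$\mathrm{OPT}=1$, attained by link-disjoint paths;*
* *every routing with at most $\lambda\kappa$ paths per commodity, whatever its path flows, has congestion at least $1+(1-\varepsilon)H(\ln d/\lambda)$.*

*Proof* Use (L1) with the least $t$ for which $2^{-\alpha t}\le(\lambda L)^{-12}$. Then $W=(\lambda L)^{O(1)}$, so $\lambda,W\le d^{\varepsilon/100}$ for small $\gamma$ and large $d$.

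All these parameters are constants. A universal pattern exists by Lemma 8, and is a fixed finite object built into the reduction. The reduction is therefore deterministic and polynomial. Lemmas 5 and 9 give the two cases. □

**Theorem 3** *Fix $\varepsilon,\gamma\in(0,1)$ and $C>0$. Let $\kappa(d)\le(\ln d)^C$ and $\lambda(d)$ be positive integer functions computable in time polynomial in $d$. Consider acyclic instances with unit capacities, $\kappa=\kappa(d)$, $\mathrm{OPT}=1$, depth at most $d$, and $d\le m\le d^{3+\varepsilon}$.*

*Suppose that on these instances a randomized polynomial-time algorithm finds, with probability at least $2/3$, a $\lambda(d)$-relaxed solution of congestion at most $1+(1-\varepsilon)H(\ln d/\lambda(d))$.*

1. *If $\lambda(d)\le(\ln d)^C$, then NP ⊆ BPP.*
2. *If $\lambda(d)\le\exp((\ln d)^{1-\gamma})$, then NP has bounded-error randomized algorithms of quasi-polynomial time.*

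*Proof* For claim 1, use (L2) with exponent $12C+13$. For claim 2, use (L1) with $t=\lceil(\ln n)^{1/\gamma}\rceil$, and increase $W$ to a number $n^{\Theta(t)}$ that bounds $|U|$.

In both cases put $d=\lceil W^{200/\varepsilon}\rceil$. For large inputs, a negative instance has value at most $(\lambda\ln d)^{-12}$. In the first case this follows from $\ln d=O(\ln W)$. In the second, $\ln d=O(t^{1+\gamma})$, and so $\ln(\lambda\ln d)=O(t^{1-\gamma^2})=o(t)$.

Construct the network with $\varepsilon/2$ in place of $\varepsilon$, using a random pattern. By (4) and (6), $d\le m\le d^{3+\varepsilon}$. Choose a rational number strictly between the guarantee of the algorithm and $\rho$. Run the algorithm, and accept if it returns a $\lambda$-relaxed solution with congestion below that number.

By Lemma 5, a positive instance is accepted with probability at least $2/3$. By Lemmas 8 and 9, a negative one is accepted with probability at most $e^{-T^2}$. The time is polynomial in $d$. □

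**Remark 1** Either restriction of (P) alone causes the hardness. The proofs allow all lower bounds to be 0. If they are all 1, the relaxed bound $1/\lambda$ already limits a commodity to $\lambda\kappa$ paths.

**Corollary 1** *Assume NP ⊄ BPP, fix $\kappa$, and let $d\to\infty$. For randomized polynomial-time algorithms on instances of depth at most $d$:*

1. *the best approximation ratio for (P) is $(1+o(1))\ln d/\ln\ln d$;*
2. *for fixed $x>0$, the least $\lambda$ for which a $\lambda$-relaxed solution of congestion at most $(1+x)\mathrm{OPT}$ can be guaranteed is $(1+o(1))\ln d/h(x)$.*

*Proof* Claim 1 is the case $\lambda=1$ of Theorems 1 and 2. For claim 2, use the first inequality of (1). Theorem 1 gives the ratio $1+x$ with $\lambda=\lceil(1+\varepsilon)^2\ln d/h(x)\rceil$. Theorem 2 excludes it for $\lambda<(1-\varepsilon)^2\ln d/h(x)$. □

## 6 Conclusions and further work

In directed networks of large depth, the limit on the number of paths and the lower bounds on their flows leave the leading constant of the approximation ratio unchanged. For $\lambda\le d^\gamma$, relaxing them by a factor $\lambda$ improves the ratio as Chernoff's bound predicts, and doing essentially better is NP-hard.

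Three questions remain open here. The first is the exact constant in terms of $m$, since our networks of depth $d$ have about $d^3$ links. The second is the behavior for $\lambda$ comparable to $d$, where optimizing the path flows may outperform sampling. The third concerns the resilience extension proposed in [4]: our method does not make the paths of a commodity link-disjoint.

## Appendix: Main symbols

| Symbol | Meaning |
|---|---|
| $m$, $d$ | Number of links, depth bound |
| $\kappa$, $\phi^{lo}(k)$ | Limit on the number of paths, lower path flow bound |
| $\lambda$ | Factor by which both restrictions are relaxed |
| $h$, $H$ | $(1+x)\ln(1+x)-x$ and its inverse |
| $\nu$ | Bound on the expected normalized load |
| $W$ | Alphabet size and degree bound of label cover |
| $q$, $Z$, $Y$ | Constraints per test, sites per route, group of positions |
| $\rho$ | Congestion forced in negative instances |
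| $M$, $N$ | Weight and number of atoms, each divided by $q$ |
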